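# Bounding the Price of Few Witnesses on the Multi-Objective Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Pareto UCB1\* compares each suboptimal arm with one optimal arm instead of the whole optimal set. In this work, we determine what this simplification costs. We consider consistent policies that play uniformly in a candidate set and justify each exclusion by naming at most $m$ *witness* arms, one of which should dominate the excluded arm. We obtain their optimal asymptotic regret for bounded rewards and compare it with the optimum for unlimited witnesses. When the $N\ge2$ objectives are known to be independent, the worst-case ratio is exactly $N$ for one witness, and it is $1/(1-m^{-(1+o(1))/(N-1)})$ as $m$ grows, uniformly in $N$. Staying within a factor 2 of the optimum therefore takes $2^N$ witnesses, up to polynomial factors. When the objectives may be dependent, the ratio is unbounded for every $m$, already with two objectives and $m+1$ optimal arms.

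## 1 Multi-Objective Bandits with Witnesses

An instance of the Multi-Objective Multi-Armed Bandit [1] has a set $\mathcal K$ of $K$ arms and $N\ge2$ objectives. Each play of arm $k$ returns an independent draw from a distribution $\nu_k$ on $[0,1]^N$ with mean $\mu_k\in[0,1)^N$. The *general model* allows all such distributions. The *independent model* allows only product distributions.

We write $z\succ y$ if $z_i>y_i$ for all $i$, and $z\succeq y$ if $z_i\ge y_i$ for all $i$. We say that $y$ *escapes* $z$ if $z\not\succ y$, that is, if $y_i\ge z_i$ for some $i$. The optimal set $\mathcal K^*$ consists of the arms whose mean escapes all the other means. Let $\Delta_k=\max_j\min_i(\mu_{j,i}-\mu_{k,i})$, and let $n_k(t)$ count the plays of $k$ before episode $t$. The regret is

$$\mathbb E[R(T)]=\sum_{k\notin\mathcal K^*}\Delta_k\,\mathbb E[n_k(T)].$$

As in [1, 2], we are interested in policies that keep all the optimal arms in play.

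**Definition 1** ($m$-witness policy). *The policy first plays each arm once. In each later episode $t$, it uses the past to choose a non-empty candidate set $\mathcal C(t)$ and, for each $k\notin\mathcal C(t)$, a set $W_k(t)$ of at most $m$ other arms. It then plays uniformly in $\mathcal C(t)$.*

*The episode is faulty if, for some $k\notin\mathcal C(t)$, no $j\in W_k(t)$ has $\mu_j\succeq\mu_k$. The policy is consistent if, on every instance of the model, the expected number of faulty episodes up to $T$ is $o(T^a)$ for all $a>0$.*

The policy need not know which witness dominates $k$. For $m=\infty$ it can name all the other arms, and consistency then only says that undominated arms are rarely left out.

## 2 Pareto UCB1\*

Drugan and Nowé [1] analyze Pareto UCB1 by summing over all optimal arms. Durand, Bordet and Gagné [2] keep only the arm that dominates $k$ the most. For the resulting Pareto UCB1\*, they prove

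$$\mathbb E[R(T)]\le\sum_{k\notin\mathcal K^*}\frac{8\ln(T\sqrt[4]N)}{\Delta_k}+\Big(1+\frac{\pi^2}3\Big)\sum_{k\notin\mathcal K^*}\Delta_k,\tag{1}$$

where the size of $\mathcal K^*$ no longer appears.

Pareto UCB1\* is a consistent 1-witness policy. (We use ordinary empirical means and the candidate set of Definition 1 in [2].) By transitivity, the upper confidence vector of an excluded arm is strictly dominated by that of some candidate, which we name as its witness. All the confidence intervals hold in episode $t$, except with probability $2Kt^{-3}$. When they hold, a wrong witness has a radius exceeding half the smallest positive difference $\mu_{k,i}-\mu_{j,i}$, so it has had $O(\ln T)$ plays. Each candidate is played with probability at least $1/K$, so the expected number of faulty episodes is $O(\ln T)$.

Later work reduces the regret by concentrating on one objective or one optimal arm [3, 4]. Such policies give up the rest of the front and are outside our scope. Xu [5] obtains balanced play with logarithmic regret, using a dominance margin that is again measured against one arm. For Pareto set identification with Gaussian arms, crepon, Garivier and Koolen [6] compute the cost of moving an arm past the whole front. To our knowledge, the loss from using only $m$ arms of the front has not been determined.

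Our question turns out to be one about multiplicative approximation of Pareto sets [7]. Friedrich et al. [8] study optimal approximations for two objectives, and Wegel et al. [9] relate fine covers of linear fronts to coverings by simplices. Compton et al. [10] show that $2^{O(N)}$ points of a compact convex subset of $\mathbb R_+^N$ dominate all of it up to a universal factor. We need matching bounds for every factor and every dimension.

## 3 Pareto Witness

We first find the optimal regret for each $m$. The argument adapts standard tools: the change of measure of Lai and Robbins [11], the dual divergence of Honda and Takemura [12], its control by mixture martingales [13], and a maximum over correct answers as in [14]. Our main results, which compare different values of $m$, are in Section 4.

**Definition 2** (Quantities $J$, $D$, $C_m$). *For $X\sim\nu$ on $[0,1]^p$ and $y\in[0,1)^p$, let $Z_0=1$ and $Z_i=(1-X_i)/(1-y_i)$. Let*
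$$V(\nu,y)=\max_b\mathbb E[\ln(b\cdot Z)],$$
*where $b$ ranges over probability vectors on $\{0,\dots,p\}$. Set $J=V$ in the general model. In the independent model, set $J(\nu,y)=\sum_iV(\nu^{(i)},y_i)$, where $\nu^{(i)}$ is the $i$-th marginal.*

*For a finite set $\mathcal Z\subset(-\infty,1)^N$ and a suboptimal arm $k$, let*
$$D(\nu,\mathcal Z)=\min\{J(\nu,y):y\in[0,1)^N\text{ escapes every }z\in\mathcal Z\},$$
$$D_{k,m}=\max_{W\subseteq\mathcal K\setminus\{k\},\,|W|\le m}D(\nu_k,\{\mu_j\}_{j\in W}),\qquad C_m=\sum_{k\notin\mathcal K^*}\frac{\Delta_k}{D_{k,m}}.$$

Since $J$ is nondecreasing in $y$, the minimum is attained at one of finitely many *corners*. A corner is obtained by assigning each $z$ to an objective and letting $y_i$ be the largest of $0$ and the values $z_i$ assigned to $i$. The maximum is attained with $W\subseteq\mathcal K^*$, because replacing a witness by an arm that dominates it cannot decrease $D$.

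Let $\hat\nu_k(t)$ and $\hat\mu_k(t)$ be the empirical distribution and mean of arm $k$ before episode $t$, and let

$$\beta(t,n)=\ln(t\ln^2(et))+N\ln(n+1),\qquad c(t,n)=\sqrt{\ln(t(n+1))/n}.$$

> **Algorithm 1** Pareto Witness
>
> 1. Play each arm once. Then repeat steps 2–4 for $t=K+1,K+2,\dots$
> 2. For each arm $j$, set $\ell_j(t)=\hat\mu_j(t)-c(t,n_j(t))\mathbf 1$.
> 3. Exclude arm $k$, with witnesses $W$, if a set $W$ of at most $m$ other arms satisfies $n_k(t)\,D(\hat\nu_k(t),\{\ell_j(t)\}_{j\in W})>\beta(t,n_k(t))$.
> 4. Play uniformly among the remaining arms.

**Theorem 1.** *In either model and for $1\le m\le\infty$, every consistent $m$-witness policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[n_k(T)]}{\ln T}\ge\frac1{D_{k,m}}\quad\text{for all }k\notin\mathcal K^*.$$
*Algorithm 1 is consistent and has $\mathbb E[R(T)]/\ln T\to C_m$. Its expected numbers of plays of any two optimal arms differ by $O(1)$.*

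**Fact 1** (Portfolios). *(i) A maximizer $b$ in the definition of $V$ exists and satisfies $\mathbb E[Z_i/(b\cdot Z)]\le1$ for $0\le i\le p$ [15, Chapter 16]. (ii) For $z_1,\dots,z_n\in\mathbb R_+^{p+1}$, the maximum of $\prod_s b\cdot z_s$ over probability vectors $b$ is at most $(n+1)^p$ times its average over a uniform $b$ [16].*

**Lemma 1.** *(a) For any $\nu$, the function $J(\nu,\cdot)$ is continuous, and it vanishes at every $y\preceq\mathbb E_\nu[X]$.*

*Now let $\nu$ belong to the model, with mean $\mu$, and let $\hat\nu_n$ be the empirical distribution of $n$ draws.*

*(b) For each $y$, some $\nu'$ in the model has mean $\succeq y$ and $\mathrm{KL}(\nu,\nu')\le J(\nu,y)$.*

*(c) $\mathbb P[\exists n:nJ(\hat\nu_n,\mu)>x+N\ln(n+1)]\le e^{-x}$.*

*(d) If $\theta<J(\nu,y)$, then $\sum_n\mathbb P[J(\hat\nu_n,y)\le\theta]<\infty$.*

*Proof.* (a) Changing $y$ to $y'$ changes $V$ by at most $\max_i|\ln\frac{1-y_i}{1-y_i'}|$. Taking $b_0=1$ gives $V\ge0$, and Jensen's inequality gives $V\le0$ when $y\preceq\mathbb E_\nu[X]$.

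(b) Take $b$ optimal. By Fact 1(i), the measure $d\nu/(b\cdot Z)$ has mass at most 1. Obtain $\nu'$ by placing the missing mass at $\mathbf 1$. Then $0<\int(1-x_i)\,d\nu'\le1-y_i$ and $d\nu/d\nu'\le b\cdot Z$. In the independent model, do this for each marginal and take the product.

(c) At $y=\mu$, each $Z_i$ has mean 1. The average in Fact 1(ii), taken along the first $n$ draws, is thus a nonnegative martingale of mean 1. It is at least $(n+1)^{-N}e^{nJ(\hat\nu_n,\mu)}$. In the independent model, the same holds for the product of the $N$ independent one-dimensional martingales. Apply Ville's inequality.

(d) Replace each optimal $b$ by $(1-\eta)b+\eta(1,0,\dots,0)$. This makes $\ln(b\cdot Z)$ bounded and lowers its mean by at most $-\ln(1-\eta)$. Apply Hoeffding's inequality with $\eta$ small. ∎

*Proof of the lower bound in Theorem 1.* Fix $\theta>D_{k,m}$ and $\eta\in(0,1)$, and let $l=\lfloor(1-\eta)\ln T/\theta\rfloor$. For each possible witness set $W$, slightly raise every coordinate of a minimizer in $D(\nu_k,\{\mu_j\}_{j\in W})$. Lemma 1(a,b) then gives $\nu^W$ in the model with $\mathrm{KL}(\nu_k,\nu^W)<\theta$, whose mean is not weakly dominated by any member of $W$. Let $\mathbb P^W$ refer to the instance in which $\nu^W$ replaces $\nu_k$.

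Let $A_W$ be the event that $n_k(T)\le l$ and that $k$ is excluded with witnesses $W$ in at least $2^{-K}T/3$ episodes before $T$. These episodes are faulty under $\mathbb P^W$. Consistency and Markov's inequality give $\mathbb P^W[A_W]=o(T^{\eta-1})$.

The event $A_W$ depends on arm $k$ only through its first $l$ outcomes. By the law of large numbers, their log-likelihood ratio is at most $\theta l$ with $\mathbb P$-probability tending to 1. Hence
$$\mathbb P[A_W]\le e^{\theta l}\,\mathbb P^W[A_W]+o(1)=o(1).$$

For large $T$, if $n_k(T)\le l$ and no $A_W$ occurs, then $k$ was a candidate at least $T/2$ times but was played at most $l$ times. By Azuma's inequality this has probability $o(1)$. So $\mathbb E[n_k(T)]\ge(1-o(1))l$. Let $\eta\downarrow0$ and $\theta\downarrow D_{k,m}$. ∎

*Proof of the upper bound in Theorem 1.* An arm $k$ maximizing $\hat\mu_{k,1}(t)$ is never excluded. Indeed, the corner that assigns all witnesses to objective 1 lies below $\hat\mu_k(t)$ and has cost 0. So $\mathcal C(t)\neq\emptyset$.

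Let $\hat\nu_{j,n}$ and $\hat\mu_{j,n}$ refer to the first $n$ outcomes of arm $j$. Let $E_t$ be the event that, for all $j$ and $n$,
$$\|\hat\mu_{j,n}-\mu_j\|_\infty\le c(t,n)\quad\text{and}\quad nJ(\hat\nu_{j,n},\mu_j)\le\beta(t,n).$$
These events increase with $t$. By Hoeffding's inequality and Lemma 1(c), $\mathbb P[E_t^c]\le2KN/t^2+K/(t\ln^2(et))$, which is summable.

On $E_t$ we have $\ell_j(t)\preceq\mu_j$. If no member of $W$ strictly dominates $k$, then $y=\mu_k$ is feasible in step 3, so $W$ does not exclude $k$. Thus, on $E_t$, episode $t$ is not faulty and $\mathcal K^*\subseteq\mathcal C(t)$. This proves consistency and the claim about optimal arms.

Fix $k\notin\mathcal K^*$, a set $W\subseteq\mathcal K^*$ attaining $D_{k,m}$, and $0<\theta<D_{k,m}$. (The positivity of $D_{k,m}$ follows from (2) below.) By continuity, there is $\varepsilon>0$ such that $\mathcal Z=\{\mu_j-\varepsilon\mathbf 1\}_{j\in W}$ has $D(\nu_k,\mathcal Z)>\theta$.

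On $E_{\lceil t/2\rceil}$, with $t>2K$, the optimal arms are candidates from episode $\lceil t/2\rceil$ on. By Azuma's inequality, each then has at least $t/(4K)$ plays before $t$, except with exponentially small probability. Hence $\ell_j(t)\succeq\mu_j-\varepsilon\mathbf 1$ for all $j\in W$, outside a set of episodes of finite expected size. In the other episodes, $k$ is played only if $nD(\hat\nu_{k,n},\mathcal Z)\le\beta(T,n)$, where $n=n_k(t)$. Therefore
$$\mathbb E[n_k(T)]\le O(1)+\sum_n\mathbb P[D(\hat\nu_{k,n},\mathcal Z)\le\theta]+|\{n:n\theta\le\beta(T,n)\}|.$$
The sum is finite by Lemma 1(d), applied to each corner. The last term is $(1+o(1))\ln T/\theta$. Let $\theta\uparrow D_{k,m}$. ∎

Lemma 1(b) and Pinsker's inequality give

$$J(\nu_k,y)\ge2\max_i(y_i-\mu_{k,i})_+^2.\tag{2}$$

So $D_{k,1}\ge2\Delta_k^2$, and one witness suffices to divide the leading constant of (1) by at least 16. The constant $C_m$ also limits the method of analysis, even for a policy that uses the whole front.

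**Corollary 1.** *Suppose that a consistent $\infty$-witness policy satisfies*
$$\limsup_{T\to\infty}\mathbb E[n_k(T)]/\ln T\le f(\nu_k,(\nu_j)_{j\in W})$$
*on every instance, whenever $W$ is a set of at most $m$ optimal arms, one of which strictly dominates $k$. Then $f(\nu_k,(\nu_j)_{j\in W})\ge1/D_{k,m}$. Hence such an analysis cannot give a leading constant below $C_m$.*

*Proof.* Replace every arm outside $W\cup\{k\}$ by a copy of a member of $W$. The value of $f$ is unchanged, and Theorem 1 with $m=\infty$ bounds it below by $1/D(\nu_k,\{\mu_j\}_{j\in W})\ge1/D_{k,m}$. ∎

## 4 The Price of Few Witnesses

Let $\rho(N,m,M)$ be the supremum of $C_m/C_\infty$ over instances of the independent model with $N$ objectives, at most $M$ optimal arms and at least one suboptimal arm. Let $\rho(N,m)=\sup_M\rho(N,m,M)$.

**Theorem 2** (Independent objectives). *Let $r>1$ and $h=(N-1)\ln\frac r{r-1}$. The least $m$ for which $\rho(N,m)\le r$ satisfies*
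$$\frac1{4(1+h)}\Big(\frac r{r-1}\Big)^{N-1}\le m\le\Big\lceil32(h+3)^4\Big(\frac r{r-1}\Big)^{N-1}\Big\rceil.$$
*For $m\ge3$, with an absolute implied constant,*
$$\frac1{\rho(N,m)}=1-\exp\Big(-\frac{\ln m+O(\ln\ln m)}{N-1}\Big).\tag{3}$$
*Moreover, $\rho(N,1,M)=\min(N,M)$ and $\rho(2,m)=1+1/m$.*

In particular, polynomially many witnesses only reduce the loss from $N$ to order $N/\ln N$. The next result shows that $\ln|\mathcal K^*|$, which [2] removed from the regret bound, can return as a multiplicative loss.

**Theorem 3** (Size of the optimal set). *Consider a sequence of triples $(N,m,M)$ with $m\ge N$. Let $L=\ln(M/m)$ and $\Lambda=L/\ln(mL/N)$. If $2\le L=o(N)$ and $\Lambda\to\infty$, then*
$$\rho(N,m,M)=(1+o(1))\Lambda.$$
*In particular, $\rho(N,m,M)\sim\ln M/\ln m$ when $\ln N\ll\ln m\ll\ln M\ll N$.*

**Theorem 4** (Dependent objectives). *For every $m\ge1$ and $0<\varepsilon\le1/(12m)$, the general model has an instance with two objectives, $m+1$ optimal arms and one suboptimal arm such that $C_\infty\le2$ and $C_m\ge1/(18m^2\varepsilon)$.*

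**Definition 3** (Quantities $\tau$, $\tau_m$, $\lambda$). *For $x\in\mathbb R_+^N$, let $|x|=\sum_ix_i$ be its cost. For a finite $G\subset\mathbb R_+^N$, let $\tau(G)$ be the least cost of an $x$ that escapes every member of $G$. Let $\tau_m(G)$ be the maximum of $\tau(W)$ over subsets $W\subseteq G$ with at most $m$ members. Let $\lambda(N,m)$ be the maximum of $\tau(Q)$ over sets $Q$ of at most $m$ vectors of cost at most 1.*

The last maximum exists because $\tau$ is a minimum over finitely many corners, and hence continuous.

**Lemma 2.** *The ratio $\rho(N,m,M)$ is the supremum of $\tau(G)/\tau_m(G)$ over sets $G$ with at most $M$ members and $\tau(G)>0$. Furthermore, $\rho(N,m)=1/\lambda(N,m)$.*

*Proof.* For a suboptimal arm $k$ and $j\in\mathcal K^*$, let $g_{j,i}=V(\nu_k^{(i)},\mu_{j,i})$. Comparing corners shows that $D(\nu_k,\{\mu_j\}_{j\in W})=\tau(\{g_j\}_{j\in W})$. Since $C_m/C_\infty\le\max_kD_{k,\infty}/D_{k,m}$, the ratio $\rho(N,m,M)$ is at most the supremum.

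Conversely, given $G$, delete its strictly dominated members, which changes neither $\tau$ nor $\tau_m$. Give arm $k$ independent Bernoulli$(1/2)$ objectives. For $y\in[1/2,1)$, direct maximization gives $V(\nu_k^{(i)},y)=-\frac12\ln(4y(1-y))$, an increasing bijection onto $\mathbb R_+$. Each member of $G$ is thus the vector $g_j$ of some Bernoulli arm $j$. These arms are optimal and $k$ is not, so $C_m/C_\infty=\tau(G)/\tau_m(G)$.

For the second claim, let $Q$ attain $\lambda(N,m)$ and let $0<s<\tau(G)$. For each $q\in Q$ we have $|sq|<\tau(G)$, so some $g_q\in G$ satisfies $g_q\succ sq$. A vector that escapes every $g_q$ escapes every $sq$. Hence $\tau_m(G)\ge s\lambda(N,m)$, and $\rho(N,m)\le1/\lambda(N,m)$.

Finally, take $G=\{z+\mathbf 1:z\in\mathbb Z_{\ge0}^N,\ |z|=n\}$. Rounding down shows that each $x$ with $|x|<n+1$ is strictly dominated by a member of $G$, so $\tau(G)\ge n+1$. Every member has cost $n+N$, so $\tau_m(G)\le(n+N)\lambda(N,m)$. Let $n\to\infty$. ∎

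The next lemma is the main lower bound. It uses a measure that gives the same mass to all boxes $[0,q]$ of equal cost. The measure combines an atom at zero with an exponential part, as does the optimal input of the exponential-noise channel of Anantharam and Verdú [17].

**Lemma 3.** *If $h>0$ and $\lambda(N,m)\ge1-e^{-h/(N-1)}$, then $m\ge e^h/(4(1+h))$.*

*Proof.* Let $s=1-e^{-h/(N-1)}$. The set $\{x:|x|<s\}$ is covered by at most $m$ boxes $\prod_i[0,q_i]$ with $|q|\le1$. For $a>0$, let $\omega=\delta_0+ae^{ax}dx$ on $\mathbb R_+$. Then $\omega([0,x])=e^{ax}$, so each box has $\omega^{\otimes N}$-measure at most $e^a$.

Write $\omega^{\otimes N}\{|x|\le v\}=e^{av}P_N(v)$. Then $P_1=1$, and convolution gives $P_{N+1}(v)=P_N(v)+a\int_0^vP_N$. By Pascal's rule,
$$P_N(v)=\sum_{j=0}^{N-1}\binom{N-1}j\frac{(av)^j}{j!}.$$
Letting $v\uparrow s$, the covering yields $me^a\ge e^{as}P_N(s)$. With $u=a(1-s)$ and $S\sim\mathrm{Binomial}(N-1,s)$, this reads
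$$m\ge e^h\,\mathbb E\big[e^{-u}u^S/S!\big]\quad\text{for all }u>0.$$
As a function of $u$, the expectation is a probability density with mean $1+(N-1)s\le1+h$. By Markov's inequality it has mass at least $1/2$ on $(0,2(1+h)]$. It is therefore at least $1/(4(1+h))$ somewhere. ∎

**Lemma 4.** *If $h>0$ and $m\ge32(h+3)^4e^h$, then $\lambda(N,m)\ge1-e^{-h/(N-1)}$.*

*Proof.* We start with a random covering in the manner of Rogers [18]. For $n\ge2$ and $\eta>0$, we claim that

$$m\ge2e^{\eta+1}(n\ln n+\eta)\quad\Longrightarrow\quad\lambda(n,m)\ge1-e^{-\eta/(n-1)}.\tag{4}$$

Let $\sigma=e^{-\eta/(n-1)}$. For $x\in\mathbb R_+^n$ with $|x|<1-\sigma$, let $x'_i$ be the least multiple of $\sigma/n^2$ strictly above $x_i$. Then $|x'|<1-\sigma+\sigma/n$. There are at most $(n^2/\sigma)^n\le e^{2(n\ln n+\eta)}$ such vectors $x'$. A uniform probability vector $q$ satisfies
$$\mathbb P[q\succeq x']=(1-|x'|)^{n-1}\ge e^{-\eta}(1-1/n)^{n-1}\ge e^{-\eta-1}.$$
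By the union bound, with positive probability every $x'$ lies below one of $m$ independent draws. This proves (4).

Let $H=\lceil h\rceil+2$, so that $3\le H\le h+3$ and $\ln H\le H/e$. If $N\le H^3$, apply (4) with $n=N$ and $\eta=h$. Its threshold is at most $7H^4e^h$.

If $N>H^3$, apply (4) with $n=H^2$ and $\eta=H$. Its threshold is at most $2e^{h+4}(2H^3/e+H)\le32H^4e^h$. We obtain a set $Q'\subset\mathbb R_+^n$ of at most $m$ vectors of cost at most 1, with $\tau(Q')\ge1-e^{-1/H}\ge1/(H+1)$.

Split the $N$ objectives into $n$ non-empty groups of size at most
$$p=\lceil N/H^2\rceil\le(N-1)(H+1)/H^3.$$
For $q'\in Q'$, let $q$ equal $q'_v/p$ on group $v$, so that $|q|\le1$. If $x$ escapes every $q$, then the vector with entries $p\max_{i\in\text{group }v}x_i$ escapes every $q'$ and costs at most $p|x|$. Hence
$$\lambda(N,m)\ge\frac{\tau(Q')}p\ge\frac{H^3}{(H+1)^2(N-1)}\ge\frac{H-2}{N-1}\ge\frac h{N-1}\ge1-e^{-h/(N-1)}.\qquad∎$$

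*Proof of Theorem 2.* The bounds on $m$ follow from Lemmas 2–4, since $1/r=1-e^{-h/(N-1)}$.

Lemma 3 also shows that $\lambda(N,m)<1$, so we can write $\lambda(N,m)=1-e^{-h_m/(N-1)}$. Apply Lemma 3 at $h_m$ and the contrapositive of Lemma 4 at every $h>h_m$. This gives

$$\frac{e^{h_m}}{4(1+h_m)}\le m\le32(h_m+3)^4e^{h_m},\tag{5}$$

which implies (3).

Since $\tau(\{q\})=\min_iq_i$, we have $\lambda(N,1)=1/N$. Adding one escaping vector per member of $G$ gives $\tau(G)\le M\tau_1(G)$. So $\rho(N,1,M)\le n$, where $n=\min(N,M)$. Equality holds for $g_1,\dots,g_n$, where $g_j$ equals $1$ in coordinate $j$ and $n$ elsewhere.

For $N=2$, we may take $Q=\{(a_j,1-a_j)\}_{j=1}^m$ with $0=a_0\le a_1\le\dots\le a_{m+1}=1$. Then $\tau(Q)=\min_{0\le j\le m}(a_j+1-a_{j+1})$, whose largest possible value is $m/(m+1)$. ∎

*Proof of Theorem 3.* Fix $\varepsilon\in(0,1)$ and let $u=mL/N\ge L$. Both $L$ and $u$ tend to infinity.

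*Upper bound.* We use a weighted sampling argument, of the kind used to compare local and global covers of hypergraphs [19, 20]. Scale $G$ so that $\tau_m(G)=1$, and let $s=\lceil N/(\varepsilon\Lambda)\rceil$. Then $s\sim N/(\varepsilon\Lambda)$, and $s\le N$ eventually.

For $|x|\le1$, obtain $\tilde x$ by rounding each entry above $1/s$ up to a multiple of $\varepsilon/s$ and setting the others to zero. Then $\tilde x$ has at most $s$ nonzero entries, $|\tilde x|\le1+\varepsilon$, and $\tilde x+\mathbf 1/s\succeq x$. The number of possible $\tilde x$ is at most
$$\binom Ns\binom{s+\lfloor2s/\varepsilon\rfloor}s\le e^\Gamma,\qquad\Gamma=s\ln\frac{3e^2N}{\varepsilon s}.$$
Here $m/\Gamma=\Theta(u/(\ln u\ln\Lambda))$. Since $\Lambda\le u$ eventually, $\ln(m/\Gamma)\sim\ln u$.

For every non-empty $G'\subseteq G$, some $\tilde x+\mathbf 1/s$ escapes all but a fraction at most $\Gamma/m$ of $G'$. Otherwise, draw $m$ members of $G'$ uniformly and independently. Each $\tilde x+\mathbf 1/s$ escapes all of them with probability less than $e^{-\Gamma}$. Some sample is then escaped by none of these vectors, contradicting $\tau_m(G)=1$.

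Apply this repeatedly to the members not yet escaped. After $\lceil L/\ln(m/\Gamma)\rceil$ steps at most $m$ remain, and one vector of cost at most 1 escapes them. Add this vector, the chosen $\tilde x$, and a single copy of $\mathbf 1/s$. This gives
$$\tau(G)\le1+(1+\varepsilon)\Big\lceil\frac L{\ln(m/\Gamma)}\Big\rceil+\frac Ns\le(1+2\varepsilon+o(1))\Lambda.$$

*Lower bound.* Let $n=\lceil L/\varepsilon\rceil$ and $B=\lfloor N/n\rfloor$, and let $Q$ attain $\lambda(n,\lfloor e^L\rfloor)$. Choose $B$ disjoint groups of $n$ objectives. For each group and each $q\in Q$, put in $G$ the vector equal to $q$ on that group and to $B+1$ elsewhere. Since $B\le m$, the set $G$ has at most $M$ members.

Any subset of $G$ can be escaped at cost at most $B$, so a cheapest escape never uses an entry $B+1$. Hence $\tau$ is additive over the groups, and (3) gives $\tau(G)=B(1-e^{-\varepsilon}+o(1))$.

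By (5), there is a constant $c_\varepsilon$ such that $(n-1)\lambda(n,m')\le(1+\varepsilon)\ln(1+m')+c_\varepsilon$ for all $m'\ge0$. By concavity and $m/B\sim u/\varepsilon$,
$$\tau_m(G)\le\frac B{n-1}\Big((1+\varepsilon)\ln\Big(1+\frac mB\Big)+c_\varepsilon\Big)=(1+\varepsilon+o(1))\frac{B\varepsilon}\Lambda.$$
Thus $\liminf\rho(N,m,M)/\Lambda\ge(1-e^{-\varepsilon})/(\varepsilon(1+\varepsilon))$. Let $\varepsilon\downarrow0$ in both bounds. ∎

*Proof of Theorem 4.* Let arm $k$ return $(1,0)$ or $(0,1)$ with equal probability. Add arms $j=0,\dots,m$ with means $(\frac12+a_j,\frac12+a'_j)$, where
$$a_j=(3j+2)\varepsilon\ \ (j<m),\quad a_m=\tfrac14,\qquad a'_0=\tfrac14,\quad a'_j=(2-3j)\varepsilon\ \ (j>0).$$
The $a_j$ are positive and increasing, and the $a'_j$ are decreasing. So these $m+1$ arms are optimal, and $\Delta_k=2\varepsilon$.

Suppose that $y$ escapes all of them. If some $y_i\ge3/4$, then $J(\nu_k,y)\ge1/8\ge\varepsilon$ by (2). Otherwise, there is a last index $j$ with $y_1\ge\frac12+a_j$, and $j<m$. Then $y_2\ge\frac12+a'_{j+1}$, so $y_1+y_2\ge1+\varepsilon$. The choice $b=(0,1-y_1,1-y_2)/(2-y_1-y_2)$ gives $b\cdot Z\ge1/(1-\varepsilon)$ on both outcomes. Hence $D_{k,\infty}\ge\varepsilon$ and $C_\infty\le2$.

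A set of at most $m$ witnesses omits some arm $j$. With $z=3j\varepsilon\le1/4$, the point $y=(\frac12+z,\frac12-z)$ escapes all the other optimal arms. For any $b$, the values $w,w'$ of $b\cdot Z$ on the outcomes $(1,0)$ and $(0,1)$ satisfy $(\frac12+z)w+(\frac12-z)w'=1$. So $ww'\le1/(1-4z^2)$, and
$$J(\nu_k,y)\le-\tfrac12\ln(1-4z^2)\le4z^2\le36m^2\varepsilon^2.$$
Hence $C_m\ge2\varepsilon/(36m^2\varepsilon^2)$. ∎

## 5 Conclusion

We have measured how far the single-arm approach behind Pareto UCB1\* can be improved, among consistent policies that play uniformly in a candidate set. Its best leading constant is $C_1$. With independent objectives, using the whole front gains a further factor of up to $\min(N,|\mathcal K^*|)$, and coming within a constant factor of the optimum on every instance takes exponentially many witnesses. With dependent objectives, no fixed number of witnesses suffices.

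These results are asymptotic in $T$ for each instance, and we make no claim that Algorithm 1 is computationally efficient. We have not determined the joint dependence on $N$, $m$ and $M$ outside the cases of Theorems 2 and 3.

## References

[1] M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*, 2013.

[2] A. Durand, C. Bordet, and C. Gagné. Improving the Pareto UCB1 algorithm on the multi-objective multi-armed bandit. In *NIPS Workshop on Bayesian Optimization*, 2014.

[3] M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. In *ICML*, 2023.

[4] C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

[5] M. Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.

[6] é. crepon, A. Garivier, and W. M. Koolen. Sequential learning of the Pareto front for multi-objective bandits. In *AISTATS*, 2024.

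[7] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[8] T. Friedrich, F. Neumann, and C. Thyssen. Multiplicative approximations, optimal hypervolume distributions, and the choice of the reference point. arXiv:1309.3816, 2013.

[9] T. Wegel, F. Di Gennaro, G. So, and F. Yang. Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997, 2026.

[10] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[11] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

[12] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

[13] S. Agrawal, W. M. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*, 2021.

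[14] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. In *NeurIPS*, 2019.

[15] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[16] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42, 1996.

[17] V. Anantharam and S. Verdú. Bits through queues. *IEEE Transactions on Information Theory*, 42, 1996.

[18] C. A. Rogers. A note on coverings. *Mathematika*, 4, 1957.

[19] P. Erdős, A. Hajnal, and Zs. Tuza. Local constraints ensuring small representing sets. *Journal of Combinatorial Theory, Series A*, 58, 1991.

[20] M. Bucić, D. Korándi, and B. Sudakov. Covering graphs by monochromatic trees and Helly-type results for hypergraphs. *Combinatorica*, 41, 2021.
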